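# Lowering the Reward Threshold in Restless Multi-Armed Bandits: From PSPACE to NP to P

Claude

*Autonomous unpublished manuscript*

## Abstract

In the minimization problem for Restless Multi-Armed Bandits (RMABs), an agent must collect reward $R$ in every time step while spending as little as possible. Witter and Hellerstein proved that the problem is PSPACE-hard, even for deterministic arms, no matter how far the cost and the success probability are relaxed. We ask how much of this hardness survives when the threshold is lowered to $\theta R$ but must still be cleared with certainty, forever. For deterministic, strongly connected arms with rewards in $[0,1]$, there are two sharp transitions. Let $N$ be the number of arms times the number of steps needed to reset an arm, and suppose $R\ge\lambda\ln N$. The relaxed problem is PSPACE-complete for $\lambda<1/I_B(\theta)$, NP-complete for $1/I_B(\theta)<\lambda<1/I_P(\theta)$, and in P for $\lambda>1/I_P(\theta)$. Here $I_B$ and $I_P$ are the binomial and Poisson lower-tail rates. For the task of never earning zero, the transitions occur at $R=\log_4N$ and $R=\ln N$. At the first transition, the length that a schedule may require falls from exponential to linear. Beyond the second, a deterministic algorithm clears the lowered threshold in every step and pays at most the larger of the original optimum and the cost of keeping one arm active.

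## 1 Introduction

Restless Multi-Armed Bandits describe an agent that controls many separate processes tied together by one constraint per time step [Whi88]. The constraint is usually a budget. Witter and Hellerstein [WH24] replaced it by a reward threshold and made cost the objective. They showed that a policy within any factor $\alpha$ of the optimal cost is PSPACE-hard to find, even if it needs to meet the threshold only with some probability $\rho>0$. They then developed heuristics.

Their approximate problem leaves the threshold itself untouched. Yet an agent may prefer a lower threshold that is always cleared to a higher one that is sometimes missed. Two settings illustrate this.

**Battery Fleets.** An operator commits to deliver power every hour from batteries that follow known charging cycles. The operator can sign a smaller contract, but cannot miss an hour.

**Rotating Crews.** A service is staffed by crews with fixed rules for work and rest. A thin shift is tolerable, but an empty one is not.

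In both settings the dynamics are known and each arm supplies only part of the total. We therefore ask:

> If reward $R$ can be earned in every step, how hard is it to earn more than $\theta R$ in every step at no extra cost?

We answer the question for deterministic transitions, the setting of the hardness proof in [WH24].

### 1.1 Our Contributions

Our first contribution is to locate the point where PSPACE-hardness ends. Below that point, hardness holds with $0/1$ rewards, unit costs and any fixed discount factor, and every valid schedule can be exponentially long. Above it, every feasible instance has a short schedule that clears the lowered threshold, and the problem is in NP.

Our second contribution is to locate the point where NP-hardness ends. It is strictly later: the ratio between the two points is $\ln4$ at $\theta=0$ and tends to $2$ as $\theta\to1$.

Our third contribution is an algorithm for all larger thresholds. Its reward guarantee holds in every step of the infinite horizon, and its running time is polynomial even when the discount factor is exponentially close to one. For large $R$ it gives up only $O(\sqrt{R\log N})$ reward per step. We know of no earlier algorithm with such a guarantee for the minimization problem.

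### 1.2 Related Work

**Restless Bandits.** Papadimitriou and Tsitsiklis [PT99] proved that the budgeted problem is PSPACE-hard. Their reduction and that of [WH24] let arms communicate through a shared clock, as ours do. In the reduction of [WH24], a single arm earns between $-R$ and $2R$, so it does not address arms that are small compared with the threshold. For the maximization problem, there are constant-factor approximations for structured arms [GMS10], and time-indexed linear programs give near-optimal policies when there are many arms [ZF22, GNJT22]. These results bound expected total or average reward, for which a rare bad step is harmless.

**Covering Thresholds.** Our rounding step uses the methods of Raghavan and Thompson [RT87, Rag88]. Our NP-hardness proof follows the pattern of Lund and Yannakakis [LY94] and Feige [Fei98], and our test families are a variant of their partition systems. At $\theta=0$, the second transition is the analog of the $\ln n$ thresholds for set cover and domatic number [Fei98, FHKS02]. What is new is that this threshold persists over an infinite horizon with costs, and that PSPACE-hardness stops at a different one.

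**Reconfiguration.** Moving between two solutions by switching variables in random order is an idea from approximate reconfiguration [GKM+24, HO25]. Set cover reconfiguration has a $2$-approximation [IDH+11], and every smaller constant factor is PSPACE-hard [HO24]. The closest result in form is due to Hirahara and Ohsaka [HO26], who find the factor at which PSPACE-hardness of $q$-CSP reconfiguration gives way to membership in NP. Those works relax the size of a solution or the fraction of satisfied constraints. Here every constraint must hold with a lower right-hand side. Our PSPACE-hardness proof uses no probabilistically checkable proofs.

**Perpetual Scheduling.** Pinwheel scheduling is PSPACE-complete [FKM+26], and it has an approximation scheme when its deadlines are stretched [KM26]. We allow each arm an arbitrary state graph.

## 2 RMAB Definition and Notation

There are $n$ arms. Arm $i$ has a finite state set $\mathcal S_i$, an initial state, a passive action $0$ and an active action $1$. Its transitions are deterministic, its rewards $r_i(s,a)$ lie in $[0,1]$, and its costs satisfy $c_i(0)=0\le c_i(1)$. The discount factor is $\beta\in(0,1)$ and the threshold is $R>0$. All data are rational. Unless we say otherwise, the state graph of each arm is strongly connected.

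A *schedule* is an infinite sequence of action vectors, with cost
$$\sum_{t\ge0}\beta^t\sum_{i=1}^n c_i(a_i^{(t)}).$$
It is *feasible* if it earns at least $R$ in every step. It is *$\theta$-feasible* if it earns more than $\theta R$ in every step. The Exact Minimization problem of [WH24] asks for a cheapest feasible schedule, whose cost we call $\mathrm{OPT}$. The *length* of an eventually periodic schedule is the length of its prefix plus its period.

Let $C_0=\max_i c_i(1)/(1-\beta)$ be the cost of keeping the most expensive arm active forever. We assume $C_0>0$. An instance is *plain* if all active costs are $1$, all rewards are $0$ or $1$, and the passive action earns nothing. A feasible plain instance has $\mathrm{OPT}\ge C_0$.

**Definition 1 (Reset Time).** A positive integer $W$ is a *reset time* if, in every arm, a walk of exactly $W$ steps from $s$ to $s'$ exists if and only if one of exactly $2W$ steps does. We write $s\to s'$ when these walks exist.

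Equivalently, the $W$th Boolean power of the adjacency matrix is idempotent. Hence any walk from $s$ to $s'$ whose length is a positive multiple of $W$ shows that $s\to s'$. Every instance has a reset time, since every Boolean matrix has an idempotent power. If the arms are aperiodic and have at most $S$ states, then $W=S^2$ works [Wie50].

The input includes a reset time $W$ written in unary, and we set
$$N=nW.$$

**Remark:** With independent random rewards, a threshold is met almost surely exactly when their essential infima sum to at least that threshold. Our upper bounds therefore apply to random rewards after each is replaced by its essential infimum.

## 3 The Relaxed Minimization Problem

**Problem 2 (Relaxed Minimization).** Fix rationals $\theta\in[0,1)$ and $\lambda>0$. The input is an instance with $R\ge\lambda\ln N$ and a budget $C\ge C_0$. Answer *yes* if some feasible schedule costs at most $C$. Answer *no* if no $\theta$-feasible schedule costs at most $C$. Otherwise, either answer is allowed.

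With the convention $0\ln0=0$, define
$$I_B(\theta)=\theta\ln\theta+(2-\theta)\ln(2-\theta),\qquad I_P(\theta)=\theta\ln\theta+1-\theta .$$
These are the exponential rates, per unit of $R$, at which $\mathrm{Binomial}(2R,\frac12)$ and $\mathrm{Poisson}(R)$ variables fall to $\theta R$. Since $y\ln y>y-1$ for $y\ne1$, we have $0<I_P(\theta)<I_B(\theta)$.

**Theorem 3.** *Relaxed Minimization is*

1. *PSPACE-complete if $\lambda<1/I_B(\theta)$,*
2. *NP-complete if $1/I_B(\theta)<\lambda<1/I_P(\theta)$,*
3. *in P if $\lambda>1/I_P(\theta)$.*

*In case 3, given a feasible instance, a $\theta$-feasible schedule of cost at most $\max\{\mathrm{OPT},C_0\}$ can be found in deterministic polynomial time. Both hardness results hold for plain instances and any fixed $\beta$, even when the no-instances have no $\theta$-feasible schedule at any cost.*

| $\theta$ | PSPACE-complete for $\lambda$ below | In P for $\lambda$ above |
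|---|---|---|
| $0$ | $0.721\ldots$ | $1$ |
| $0.5$ | $3.82\ldots$ | $6.51\ldots$ |
| $0.9$ | $99.8\ldots$ | $193.2\ldots$ |

*Proof Outline.* To shorten a schedule, we repeat one segment of it and reset the arms at staggered random times. In any step, almost every arm follows one of just two feasible solutions. The worst case is an even split, where the reward behaves like $\mathrm{Binomial}(2R,\frac12)$. An efficient algorithm cannot find the segment and must use a linear program instead. The program may mix many solutions, and then the reward behaves like $\mathrm{Poisson}(R)$.

For the lower bounds, a block of arms stores a label, and each time step tests a sample of the block. About $e^{I_B(\theta)R}$ tests force a strict majority of the block to agree. This is enough to follow a Turing machine for exponentially many steps. About $e^{I_P(\theta)R}$ tests force only a small constant fraction to agree. This is still enough to decode a Label Cover instance. ∎

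Sections 4–6 prove membership in NP and in P. Appendix A proves hardness, and Appendix B proves membership in PSPACE. The following consequences are proved in Appendix C. The first two concern instances with $R\ge\lambda\ln N$.

**Corollary 4.** *If $\lambda<1/I_B(\theta)$, it is PSPACE-hard to compute the first $O(1)$ action vectors of a $\theta$-feasible schedule, even for plain instances promised to be feasible.*

These instances involve no randomness. So for every $\alpha$ and $\rho$, finding an $(\alpha,\rho)$-approximation in the sense of [WH24] stays PSPACE-hard after the threshold is lowered.

**Corollary 5.** *If $\lambda>1/I_B(\theta)$ and $N$ is large enough, every feasible instance has a $\theta$-feasible schedule of length $O(N)$ and cost at most $\max\{\mathrm{OPT},C_0\}$. If $\lambda<1/I_B(\theta)$, there are feasible plain instances in which every eventually periodic $\theta$-feasible schedule has length $2^{N^{\Omega(1)}}$.*

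**Corollary 6.** *Consider any feasible instance with $R\ge9$, and let $L=\ln(33NR)$. For $\kappa=1$, some schedule of polynomial length and cost at most $\max\{\mathrm{OPT},C_0\}$ earns at least*
$$R-\kappa\sqrt{RL}-3\sqrt R$$
*in every step. For $\kappa=\sqrt2$, such a schedule can be found in polynomial time. Distinguishing feasible instances from those where no schedule always earns this amount is NP-hard for every $\kappa<\sqrt2$ and PSPACE-hard for every $\kappa<1$.*

## 4 Decoupling the Relaxed Problem

We first replace the infinite horizon by a finite object for each arm. Fix a rational $\eta\in(0,\frac12)$ and let
$$K=\lceil 2n/\eta\rceil,\qquad T=KW\le 3N/\eta,\qquad \sigma=1-2\eta .$$
A walk specifies both states and actions. For a walk $u$, let $u(t)$ be its state after $t$ steps. Step $t$ leads from $u(t)$ to $u(t+1)$ and has cost $c(u,t)$.

**Definition 7 (Routes and Plans).** A *route* of an arm is a pair $(u,v)$ of walks with $2T$ steps each, such that $u(0)$ is the initial state, $u(2T)\to v(0)$, and $v(2T)\to v(0)$. Its $4T$ steps are its *positions*. A *plan* gives each arm a distribution over its routes so that, in each position, the expected rewards of the arms sum to at least $R$. A plan is *pure* if each distribution is a point mass.

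The arm will follow $u$ once and then loop through part of $v$. To account for the cost, define weights $g_t=\lfloor t/W\rfloor/K$ and $g_{T+t}=1-g_t$ for $0\le t<T$. Let
$$\mathrm{head}(u)=\sum_{t<T}\beta^tc(u,t)+\sum_{T\le t<2T}\beta^tg_t\,c(u,t),\qquad \mathrm{loop}(v)=\sum_{t<2T}\beta^tg_t\,c(v,t).$$
The *price* of a plan is
$$\sum_{i=1}^n\mathbb E\left[\mathrm{head}(u_i)+\frac{\beta^T}{1-\beta^T}\,\mathrm{loop}(v_i)\right].$$

**Claim 8.** *A feasible instance has a pure plan of price at most $\mathrm{OPT}$.*

*Proof.* Let $x_i$ be the walk of arm $i$ in an optimal schedule. We first show that $x_i(kW)\to x_i(k'W)$ for all $k,k'\ge0$. This is immediate for $k<k'$. For $k\ge k'$, strong connectivity gives a walk of some length $d\ge1$ from $x_i(kW)$ to $x_i(k'W)$. Together with part of $x_i$, it forms a closed walk of length $(k-k')W+d$. Follow the first walk and then go around the closed walk $W-1$ times. The total length is a positive multiple of $W$, as required.

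Let $x_i^k$ be the part of $x_i$ between times $kT$ and $(k+2)T$. For every $k\ge1$, the pairs $(x_i^0,x_i^k)$ are routes, and they form a pure plan. Since $g_t+g_{T+t}=1$,
$$\mathrm{OPT}=\sum_i\mathrm{head}(x_i^0)+\sum_{k\ge1}\beta^{kT}\sum_i\mathrm{loop}(x_i^k).$$
The sum $\sum_i\mathrm{loop}(x_i^k)$ takes finitely many values. A value of $k$ that minimizes it gives price at most $\mathrm{OPT}$. ∎

**Splicing.** We turn a plan into a random schedule, treating the arms independently. With probability $\eta$, an arm is *idle* and stays passive forever. Otherwise it draws a route $(u,v)$ from the plan and an independent uniform offset $j\in\{0,\dots,K-1\}$. It follows $u$ for $T+jW$ steps. It then repeats two phases forever:

1. *Reset:* move to the state $v((j+1)W)$ in exactly $W$ steps.
2. *Loop:* follow $v$ from time $(j+1)W$ to time $T+jW$.

The resets are possible. From $u(T+jW)$ or $v(T+jW)$, the arm could finish that walk, go to $v(0)$ in $W$ steps, and follow $v$ for $(j+1)W$ steps. This takes a positive multiple of $W$ steps, so $W$ steps suffice. We fix one $W$-step walk for each pair of endpoints.

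From step $2T$ on, the states and actions of the non-idle arms repeat with period $T$. Let $Y_{it}$ be the reward of arm $i$ in step $t$, counted as $0$ if the arm is idle. Let $Y_t=\sum_iY_{it}$. The schedule earns at least $Y_t$ in step $t$, and every value of $Y_t$ already occurs for some $t<3T$.

**Claim 9.** *Let $M=\max\{\mathrm{price},C_0\}$. The spliced schedule has expected cost at most $(1-\eta/2)M$. Moreover, for every step $t$ there are two positions and probabilities $p,p'$ with $p+p'\ge\sigma$ such that each arm, independently of its route, executes the first position with probability $p$ and the second with probability $p'$.*

*Proof.* For $t<T$, a non-idle arm executes step $t$ of $u$. We take $p=1-\eta$ and $p'=0$.

Now let $t=kT+s$ with $k\ge1$ and $0\le s<T$, and put $h=\lfloor s/W\rfloor$. A non-idle arm falls into one of three cases.

- If $j<h$, it executes step $s$ of $v$. This has probability $p=(1-\eta)g_s$.
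- If $j>h$, it executes step $T+s$ of $u$ when $k=1$, and of $v$ when $k\ge2$. This has probability $p'=(1-\eta)(g_{T+s}-1/K)$.
- If $j=h$, it is resetting. This has probability $(1-\eta)/K$.

Thus $p+p'=(1-\eta)(1-1/K)\ge\sigma$. Summing over $t$, the steps outside resets cost at most $(1-\eta)\cdot\mathrm{price}$ in expectation. The resets cost at most $(1-\eta)nC_0/K\le(1-\eta)\eta C_0/2$ in expectation. The total is at most $(1-\eta)(1+\eta/2)M\le(1-\eta/2)M$. ∎

## 5 Pure vs Mixed Plans

Pure plans concentrate better than general ones, and this difference creates the NP-complete range. Fix a rational $z\in(0,1)$ and let $w=\sigma(1-z)$.

**Claim 10.** *In every step $t$, a pure plan satisfies*
$$\mathbb E\,z^{Y_t}\le(1-w/2)^{2R},$$
*and every plan satisfies*
$$\mathbb E\prod_i\bigl(1-(1-z)Y_{it}\bigr)\le e^{-wR}.$$

*Proof.* For a pure plan, let $x_i$ and $y_i$ be the rewards of arm $i$ in the two positions of Claim 9. Rewards are nonnegative, so
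$$\begin{aligned}
\mathbb E\,z^{Y_{it}}&\le1-p(1-z^{x_i})-p'(1-z^{y_i})\\
&\le(1-p+pz^{x_i})(1-p'+p'z^{y_i})\\
&\le(1-p+pz)^{x_i}(1-p'+p'z)^{y_i}.
\end{aligned}$$
The last line is Jensen's inequality, which applies because $x_i,y_i\in[0,1]$. The arms are independent, and both $\sum_ix_i$ and $\sum_iy_i$ are at least $R$. By the inequality of arithmetic and geometric means,
$$\mathbb E\,z^{Y_t}\le\bigl[(1-p(1-z))(1-p'(1-z))\bigr]^R\le(1-w/2)^{2R}.$$

For a general plan, Claim 9 gives $\mathbb EY_t\ge\sigma R$. Independence and $1-x\le e^{-x}$ give the second bound. ∎

Fix an integer $\ell\ge0$. Call an outcome of the splicing *good* if its cost is at most $M$ and $Y_t>\ell$ for all $t$.

**Claim 11.** *Every pure plan has a good outcome if*
$$3Tz^{-\ell}(1-w/2)^{2R}<\eta/2. \tag{1}$$

*Proof.* By Claims 9 and 10, the quantity
$$\frac{\mathrm{cost}}{M}+\sum_{t<3T}z^{Y_t-\ell}$$
has expectation less than $1$. So it is less than $1$ for some outcome. All its terms are nonnegative, so each is less than $1$, and the outcome is good. ∎

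## 6 An Algorithm for the Relaxed Problem

The algorithm uses a cheapest plan, which need not be pure. It removes the randomness from the splicing with the estimator
$$\Psi=\frac{\mathrm{cost}}{M}+z^{-\ell}\sum_{t<3T}\prod_{i=1}^n\bigl(1-(1-z)Y_{it}\bigr).$$

> **Algorithm 1: Splice and Round**
>
> **Input:** An instance with reset time $W$
> **Parameters:** $\eta$, $z$, $\ell$
> **Output:** A schedule of length at most $3T$
>
> 1. Compute a plan of minimum price. If there is none, report that the instance is infeasible.
> 2. For $i=1,\dots,n$, fix the outcome of arm $i$ (idle, or a route and an offset) to minimize the conditional expectation of $\Psi$.
> 3. Return the resulting schedule.

**Claim 12.** *Suppose a plan exists and*
$$3Tz^{-\ell}e^{-wR}<\eta/2. \tag{2}$$
*Then Algorithm 1 returns a good outcome of a cheapest plan. Its running time is polynomial in the input size, $1/\eta$, and the encoding length of $z$.*

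*Proof.* The routes of arm $i$ are the source–sink paths of an acyclic graph of size $O(T|\mathcal S_i|^2)$. A node records the position and the current state. While the path traces $v$, the node also records $v(0)$. Arcs from the end of $u$ to the start of $v$ check that $u(2T)\to v(0)$. Arcs into the sink check that $v(2T)\to v(0)$.

The price and the $4T$ reward constraints are linear in the unit flows through these graphs. A linear program therefore finds a cheapest plan. Decomposing the flows into paths leaves polynomially many routes per arm, and hence polynomially many outcomes per arm.

Condition (2) forces $\ell<R\le n$, so all numbers have polynomial size. By independence, each conditional expectation of $\Psi$ can be computed exactly in polynomial time. Claims 9 and 10 give $\mathbb E\Psi<1$, and line 2 never increases the conditional expectation. So the final outcome has $\Psi<1$. Since $1-(1-z)y\ge z^y$ for $y\in[0,1]$, the outcome is good, as in Claim 11. ∎

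*Proof of the NP and P upper bounds in Theorem 3.* Differentiating in $z$ shows that
$$I_B(\theta)=\sup_{0<z<1}\Bigl\{\theta\ln z-2\ln\tfrac{1+z}2\Bigr\},\qquad I_P(\theta)=\sup_{0<z<1}\{\theta\ln z+1-z\}.$$
The optimizers are $z=\theta/(2-\theta)$ and $z=\theta$, read as limits when $\theta=0$. Let $\ell=\lceil\theta R\rceil$.

Suppose $\lambda>1/I_B(\theta)$. By continuity, there are rational constants $z$ and $\eta$ with
$$J:=\theta\ln z-2\ln(1-w/2)>1/\lambda.$$
The left side of (1) is at most $3Tz^{-1}e^{-JR}=O(N^{1-\lambda J})$. So (1) holds once $N$ exceeds a constant.

By Claims 8 and 11, a yes-instance then has a good outcome of cost at most $\max\{\mathrm{OPT},C_0\}\le C$. The certificate lists the idle arms and the first $3T$ actions of the others. The verifier checks that the non-idle arms have the same states at times $2T$ and $3T$, and that they earn more than $\theta R$ in each listed step. It computes the cost as a geometric series and compares it with $C$. A no-instance has no such certificate.

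Suppose $\lambda>1/I_P(\theta)$. The same argument with $J=\theta\ln z+w$ gives (2) for large $N$. If Algorithm 1 returns a schedule, it is $\theta$-feasible by Claim 12. On a feasible instance, it returns one of cost at most $\max\{\mathrm{OPT},C_0\}$ by Claim 8. We answer yes exactly when it returns a schedule of cost at most $C$.

Finally, if $N$ is below the constant, then $n$ is bounded and the joint state space has polynomial size. Delete the state–action pairs that earn less than $R$. Repeatedly delete states with no remaining action, together with the pairs that lead to them. Solving the remaining discounted problem by linear programming gives an optimal feasible schedule if one exists. ∎

**Remark:** Policies in [WH24] map joint states to actions. To obtain one, restrict the non-idle arms to the at most $3T$ joint state–action pairs that our schedule uses, and solve this small discounted problem. The reward guarantee is kept and the cost does not increase.

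**Remark:** Strong connectivity is needed only for the cost guarantee. Without it, choose $k\ge3$ in Claim 8 so large that no arm changes its strongly connected component after time $kT$. The pairs $(x_i^0,x_i^k)$ still form a pure plan, so the reward guarantees hold for all deterministic arms.

## 7 Conclusion

Lowering the threshold removes the hardness of the minimization problem in two stages. Long schedules become unnecessary once any two feasible solutions can be blended. Efficient algorithms appear once arbitrarily many can be blended. The binomial and Poisson rates give the exact location of each stage.

Theorem 3 does not classify the two boundary values of $\lambda$. Our hard instances share a periodic clock, and we do not know whether the same constants are tight for aperiodic arms. Our upper bounds also rely on deterministic transitions. Whether a lower threshold helps in the same way when transitions are random and every outcome must clear it remains open.

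## A Proof of Hardness

### Test Families

Let $\mathrm{KL}(a\|p)=a\ln\frac ap+(1-a)\ln\frac{1-a}{1-p}$, with $\mathrm{KL}(0\|0)=0$. For $\mu\in(0,\frac12]$, define
$$I_\mu=\mathrm{KL}(\theta\mu\,\|\,\mu)/\mu .$$
Direct calculation gives $I_{1/2}=I_B(\theta)$ and $I_\mu\to I_P(\theta)$ as $\mu\to0$.

**Claim 13.** *Fix $\mu\in(0,\frac12]$, $\xi>0$ and an integer $q\ge2$. For every large enough integer constant $D$ and all large enough integers $R$, one can construct in time $2^{O(R)}$ a family $\mathcal F$ with the following properties.*

- *It consists of at most $e^{(I_\mu+\xi)R}$ tuples $(F_1,\dots,F_q)$ of pairwise disjoint $R$-element subsets of $[DR]$.*
- *If $A_1,\dots,A_q\subseteq[DR]$ satisfy $\max_h|A_h|\le\mu DR$ and $\sum_h|A_h|\le DR$, then some tuple in $\mathcal F$ has $\sum_h|F_h\cap A_h|\le\theta R$.*

*Proof.* Fix such sets $A_h$, and take $D\ge4q$. Let
$$p_h=\frac{|A_h|}{DR},\qquad p_h'=\frac{D}{D-q}\,p_h\le\frac23,\qquad k_h=\lfloor\theta p_hR\rfloor.$$
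Draw a uniformly random tuple one element at a time, without replacement. Whatever the earlier draws were, a draw for $F_h$ lands in $A_h$ with probability at most $p_h'$. We can therefore couple the tuple with independent variables $Z_h\sim\mathrm{Binomial}(R,p_h')$ so that $|F_h\cap A_h|\le Z_h$ for all $h$.

The value $k_h$ is a mode of $\mathrm{Binomial}(R,k_h/R)$, so it has probability at least $1/(R+1)$ under that distribution. Changing the parameter to $p_h'$ gives
$$\Pr[Z_h=k_h]\ge\frac1{R+1}\exp\bigl(-R\,\mathrm{KL}(k_h/R\,\|\,p_h')\bigr).$$

The function $\mathrm{KL}$ is continuous on the compact set $\{0\le a\le p\le\frac23\}$. At the origin, this follows from $|a\ln(a/p)|\le p/e$. By uniform continuity, if $D$ and $R$ are large in terms of $q$ and $\xi$, then
$$\sum_h\mathrm{KL}(k_h/R\,\|\,p_h')\le\sum_h\mathrm{KL}(\theta p_h\|p_h)+\xi/2 .$$
Relative entropy is jointly convex, so $p\mapsto\mathrm{KL}(\theta p\|p)$ is convex. It vanishes at $0$, so it is at most $pI_\mu$ on $[0,\mu]$. Since $\sum_hp_h\le1$, the right side is at most $I_\mu+\xi/2$.

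Because $\sum_hk_h\le\theta R$, a random tuple handles $(A_1,\dots,A_q)$ with probability at least
$$\gamma=(R+1)^{-q}e^{-(I_\mu+\xi/2)R}.$$

There are at most $2^{qDR}$ choices of $(A_1,\dots,A_q)$ and at most $(q+1)^{DR}$ tuples. By exhaustive search, repeatedly add the tuple that handles the most remaining choices. Each addition handles at least a $\gamma$ fraction of them. The process ends within $\lceil qDR/\gamma\rceil$ additions, which is at most $e^{(I_\mu+\xi)R}$ for large $R$. ∎

### Registers and Fillers

Both reductions use labels from $[q]$, where $q=2^b$ is a constant. Time is divided into rounds of $W$ steps, and the state of every arm includes the clock $t\bmod W$. All active costs are $1$.

A *register* is an arm that stores a label. It has a *writing window* of $b$ consecutive clock values. On entering the window it erases its label. Its $b$ actions in the window become the bits of its new label, and it earns nothing there. Outside the window it keeps its label under both actions.

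Each clock value outside all writing windows is assigned a *test*. A test *credits* certain registers, each according to its own label. A register earns $1$ if it is active and credited, and $0$ otherwise.

There are also $R$ *fillers*, whose only state is the clock. A filler earns $1$ if it is active during a writing window, and $0$ otherwise.

Such an instance is plain. A register has a single state at the start of its window, and it visits that state once per round. Every state can be reached from there in fewer than $W$ steps. So the arms are strongly connected, and two states are joined by a walk of $W$ steps, or of $2W$ steps, exactly when their clocks agree. Thus $W$ is a reset time. We take $C=n/(1-\beta)$, so that every schedule is within budget.

### PSPACE-hardness

A *conflict system* consists of a vector $y^0\in[q]^m$ and a set $\mathcal X$ of tuples $(p,h,p',h')\in([m]\times[q])^2$. A *run* is an infinite sequence $y^0,y^1,\dots$ in $[q]^m$ such that
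$$(p,y^k_p,p',y^{k+1}_{p'})\notin\mathcal X\qquad\text{for all }k,p,p'.$$

Deciding whether a run exists is PSPACE-hard for a constant $q$, by the usual tableau encoding. Fix a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space $m$. Write its configurations as words $\omega_1\cdots\omega_m$ over an alphabet $\Gamma$, with the machine state attached to the scanned symbol. Put $\omega_0=\omega_{m+1}=\#$, and let halting configurations repeat forever. The next symbol in cell $p$ is a fixed function of the triple $(\omega_{p-1},\omega_p,\omega_{p+1})$.

Use this triple as the label of $p$, padding $\Gamma$ so that $q=|\Gamma|^3$ is a power of two. Let $y^0$ encode the initial configuration. Each coordinate of a next label is either $\#$ or a function of a single current label. Put every pair of labels that disagrees with these rules into $\mathcal X$. The only run is then the computation of the machine. Finally, add every pair whose second label contains the rejecting state. A run now exists exactly when the machine accepts.

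**The instance.** Let $\lambda<1/I_B(\theta)$, and choose $\xi>0$ with $I_B(\theta)+2\xi\le1/\lambda$. Set $R=\lceil4\ln m/\xi\rceil$. We may assume $m$ is large. Take $D$ and $\mathcal F$ from Claim 13 with $\mu=\frac12$.

There are two *banks* of registers. Each bank has one *block* of $DR$ registers for every $p\in[m]$, and we identify each block with $[DR]$. A round has two halves. In the first half, bank 0 is *old* and bank 1 is *new*. In the second half the roles are exchanged. Initially, every register in block $p$ of bank 0 holds $y^0_p$.

Each half begins with the writing window of the new bank. It continues with the following tests for every $(F_1,\dots,F_q)\in\mathcal F$.

- *Majority tests.* There is one for each block of the new bank. For every $h$, it credits the registers of that block that lie in $F_h$ and hold label $h$.
- *Conflict tests.* There is one for each $(p,h,p',h')\in\mathcal X$. It credits the registers in $F_1$ of old block $p$ whose label is not $h$. It also credits the registers in $F_2$ of new block $p'$ whose label is not $h'$.

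We have
$$n=(2mD+1)R,\qquad W=2\bigl(b+(m+|\mathcal X|)|\mathcal F|\bigr).$$
Since $|\mathcal X|\le q^2m^2$, it follows that $N=O(m^3R|\mathcal F|)$. Since $m^3\le e^{3\xi R/4}$, for large $m$ we get
$$\ln N\le(I_B(\theta)+2\xi)R\le R/\lambda .$$
The construction takes polynomial time because $R=O(\log m)$.

**Completeness.** Suppose $y^0,y^1,\dots$ is a run. In the $k$th half-round, write $y^k_p$ into every register of new block $p$. Keep every arm active whenever it is not writing. The fillers earn $R$ in the writing windows. Each majority test earns exactly $R$. Each conflict test credits all of $F_1$ or all of $F_2$. So the schedule is feasible.

**Soundness.** Suppose a schedule is $\theta$-feasible. Consider a newly written block, and let $A_h$ be the set of its registers that hold label $h$. If every $A_h$ had size at most $DR/2$, Claim 13 would give a majority test that earns at most $\theta R$. So one label is held by a strict majority. Let $y^k_p$ be that label for new block $p$ in half-round $k\ge1$.

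Suppose $(p,y_p^k,p',y_{p'}^{k+1})\in\mathcal X$ for some $k\ge0$, and consider half-round $k+1$. Let $A_1$ and $A_2$ be the sets of registers outside the majority in old block $p$ and new block $p'$. Let the other sets $A_h$ be empty. Both $A_1$ and $A_2$ have size less than $DR/2$. By Claim 13, some conflict test earns at most $\theta R$, a contradiction. Hence the majority labels of any $\theta$-feasible schedule form a run. ∎

### NP-hardness

We use the standard hardness of Label Cover. It follows from the PCP theorem and parallel repetition, applied to the regular instances of [Fei98].

**Theorem 14 ([ALM+98, Raz98, Fei98]).** *For every $\mu>0$ there are constants $q$ and $\Delta$ for which the following problem is NP-hard. The input is a simple bipartite graph $(U,V,E)$ in which every vertex of $V$ has degree $\Delta$, together with maps $\pi_{uv}:[q]\to[q]$ for $uv\in E$. A labeling $y$ satisfies $uv$ if $\pi_{uv}(y_u)=y_v$. Distinguish the case where some labeling satisfies every edge from the case where none satisfies more than $\mu|E|$ edges.*

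By duplicating labels on $U$ and adding unused labels on $V$, we may take $q$ to be a power of two.

**The instance.** Let $\lambda<1/I_P(\theta)$. Choose $\mu\in(0,\frac12]$ and $\xi>0$ with $I_\mu+2\xi\le1/\lambda$, and take $q$ and $\Delta$ from Theorem 14. Let $m=|U|+|V|$ and $R=\lceil4\ln m/\xi\rceil$. Apply Claim 13 with $D$ a multiple of $\Delta$.

Each $u\in U$ has a block of $DR/\Delta$ registers. All registers write at the start of the round. For each $v\in V$, identify the union of the blocks of its neighbors with $[DR]$. There is one test for each $v\in V$ and each $(F_1,\dots,F_q)\in\mathcal F$. It credits a register of block $u$ that lies in $F_h$ if $\pi_{uv}$ maps the register's label to $h$.

Here $n=O(mR)$ and $W=b+|V||\mathcal F|$. As before, $\ln N\le(I_\mu+2\xi)R\le R/\lambda$ for large $m$, and the construction takes polynomial time.

**Completeness.** Suppose $y$ satisfies every edge. In each round, write $y_u$ into all of block $u$, and otherwise keep every arm active. A test at $v$ credits exactly the set $F_{y_v}$. So the schedule is feasible.

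**Soundness.** Suppose a schedule is $\theta$-feasible, and consider its first round. For $v\in V$, let $A_h$ be the set of neighboring registers whose label projects to $h$. These sets partition $[DR]$. Every test at $v$ earns more than $\theta R$, so Claim 13 shows that some $A_h$ has size greater than $\mu DR$. Give $v$ this label $h$.

Give each $u\in U$ the label of a uniformly random register in its block. The blocks have equal size, so the expected number of satisfied edges at $v$ is $\Delta|A_h|/(DR)>\mu\Delta$. Hence some labeling satisfies more than $\mu|E|$ edges. ∎

## B Proof of Membership in PSPACE

If $(1-\theta)R\le1$, then $N$ is bounded, and we solve the instance exactly as in Section 6. So assume $R-1>\theta R$.

Let $H=\lceil2n^2/(1-\beta)\rceil$. This number has polynomially many bits, and $\beta^H\le1/(2n^2)$. Guess $H+\prod_i|\mathcal S_i|$ action vectors one at a time, checking that each earns at least $R$. Accumulate the cost of the first $H$ steps, always rounding down. Polynomially many bits keep the total error below $C_0/(2n)$. Accept if the computed cost is at most $C$.

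A yes-instance has an accepting guess. Conversely, an accepting guess repeats a joint state at or after time $H$. So its first $H$ steps extend to a feasible schedule, of cost at most
$$C+\frac{C_0}{2n}+\beta^HnC_0\le\Bigl(1+\frac1n\Bigr)C .$$
Make the arm with the largest discounted cost idle. The cost falls to at most $(1-1/n)(1+1/n)C\le C$, and every step still earns at least $R-1>\theta R$. So the input is not a no-instance.

The procedure uses nondeterministic polynomial space, and Savitch's theorem completes the proof of Theorem 3. ∎

## C Proof of Corollaries

*Proof of Corollary 4.* We modify the conflict system of Appendix A. Instead of forbidding the rejecting state, add one coordinate whose initial label is "undecided". Add conflicts that force its next label to be "accept" or "reject" and prevent any later change. Forbid "accept" from being followed, at any tape coordinate, by a label containing the rejecting state. Treat "reject" and the accepting state in the same way.

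Halting configurations repeat forever, so there is exactly one run. The new coordinate of $y^1$ in that run is the machine's answer. The resulting instance is feasible. By soundness, the first $b$ action vectors of any $\theta$-feasible schedule determine $y^1$ by majority vote. ∎

*Proof of Corollary 5.* The certificates in Section 6 are schedules of length at most $3T=O(N)$. This proves the first statement.

For the second, apply the reduction to a machine that counts in binary and then accepts, passing through $2^{\Omega(m)}$ distinct configurations. The instance is feasible and has $N=m^{O(1)}$. By soundness, a $\theta$-feasible schedule writes every one of these configurations. A schedule of length $d$ contains at most $d$ distinct sequences of $b$ consecutive action vectors. It therefore writes at most $d$ distinct configurations into each bank. Hence $2d\ge2^{\Omega(m)}$. ∎

*Proof of Corollary 6.* Take $\eta=1/\lceil\sqrt R\rceil$. Since $R\ge9$,
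$$\sigma R\ge R-2\sqrt R,\qquad \frac{6T}{\eta}\le\frac{18N}{\eta^2}\le32NR<e^L .$$
Let $d=\kappa\sqrt{RL}$ and $\ell=\lfloor\sigma R-d\rfloor$, so that $\ell\ge R-d-3\sqrt R$. If $\ell\le0$, the all-passive schedule suffices. Assume $\ell\ge1$.

For $\kappa=1$, put $a=\ell/(2R)$, $p=\sigma/2$ and $z=\frac{a(1-p)}{p(1-a)}$. Pinsker's inequality gives
$$z^{-\ell}(1-w/2)^{2R}=e^{-2R\,\mathrm{KL}(a\|p)}\le e^{-d^2/R}=e^{-L}.$$
So (1) holds, and Claims 8 and 11 apply.

For $\kappa=\sqrt2$, put $z=\ell/(\sigma R)$. Since $I_P(z)\ge(1-z)^2/2$,
$$z^{-\ell}e^{-wR}=e^{-\sigma R\,I_P(z)}\le e^{-d^2/(2R)}=e^{-L}.$$
So (2) holds, and Claims 8 and 12 apply. In both cases $1/\eta$ is polynomially bounded, because $R\le n$.

For NP-hardness, choose a positive rational $\kappa'$ with $\kappa<\kappa'<\sqrt2$. As $\theta\to1$, we have $I_P(\theta)\sim(1-\theta)^2/2$. So for a rational $\theta$ close enough to $1$,
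$$\lambda:=\frac{\kappa'^2}{(1-\theta)^2}<\frac1{I_P(\theta)}.$$
The hard instances for this $\theta$ and $\lambda$ satisfy $(1-\theta)R\ge\kappa'\sqrt{R\ln N}$. They also have $R=O(\log N)$, so $L=(1+o(1))\ln N$. For large $N$, it follows that
$$\theta R<R-\kappa\sqrt{RL}-3\sqrt R.$$
In a no-instance, every schedule therefore falls below the stated reward in some step.

PSPACE-hardness for $\kappa<1$ follows in the same way from $I_B(\theta)\sim(1-\theta)^2$. ∎
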